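# The Approximation Threshold of Small Cell Caching with Unit Bandwidth and Time-Varying Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*—The caches of small cell base stations (SBSs) are filled once and then serve many periods with different demand. We study joint routing and caching in this setting, with equal-sized files and hard storage and bandwidth constraints. The goal is to maximize the number of requests served locally. When each SBS delivers at most one file per period, we prove that the best ratio achievable in randomized polynomial time, unless NP = RP, is exactly the Karp–Sipser constant $\kappa=2-2\gamma-\gamma^2=0.5440\ldots$, where $\gamma=e^{-\gamma}$. The same threshold holds for the wider class of instances in which no SBS can deliver the same file twice in one period. It lies strictly below the ratio $1-1/e$ that is available with a single period or with unlimited bandwidth. The hardness result holds even when all requests can be served locally. If SBSs may be unavailable in some periods, it holds even when every user is in range of every SBS. For unrestricted bandwidths and demands, we show that the threshold lies between $0.476$ and $\kappa$.**

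***Index Terms*—Joint routing and caching, hardness of approximation, random matchings, process flexibility, small cell networks.**

## I. Introduction

An SBS can serve a request only if it stores the file and has bandwidth left to transmit it. All other requests go to the macrocell base station (MBS). Poularakis, Iosifidis and Tassiulas [1] formalized these two constraints as the joint routing and caching problem JRC-UR, and asked how well it can be approximated.

### A. Motivation

The model of [1] covers one period. Its authors note that demand may change between periods, while caches are filled in advance during off-peak hours. One placement must therefore serve many demand patterns, and only the routing can adapt.

Bandwidth limits and time variation are each well understood alone. Without bandwidth limits, the periods can be summed. The result is the femtocaching problem [2], which has a $(1-1/e)$-approximation by submodular maximization [3]. With bandwidth limits and one period, JRC-UR is a separable assignment problem whose single-SBS subproblem is solved by dynamic programming. Hence [4] gives the ratio $1-1/e-\epsilon$ for the number of requests served.

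We show that the two features together make the problem strictly harder. For unit bandwidth, we determine exactly how much harder.

### B. Methodology and Contributions

Throughout, $\gamma=0.5671\ldots$ is the solution of $\gamma=e^{-\gamma}$, and

$$\alpha=1-\gamma-\gamma^2,\qquad \kappa=2\alpha+\gamma^2=0.5440\ldots \tag{1}$$

The constant $\kappa$ is the fraction of vertices covered by a maximum matching in a large Erdős–Rényi graph of average degree one [5]. Our contributions are the following.

- *Hardness.* It is NP-hard to distinguish networks that can serve every request locally from networks that can serve at most a fraction $\kappa+\epsilon$ (Theorem 1). The reduction confronts every SBS, and every file, with its own copy of a hard coverage problem. An interpolation argument turns these two families of coverage bounds into a bound on maximum matchings.
- *A matching algorithm.* Rounding a linear program achieves the ratio $\kappa$ whenever no SBS can deliver the same file twice in one period (Theorem 2). No capacity is violated.
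- *Arbitrary bandwidth.* The same algorithm achieves $0.476$ on all instances (Theorem 3). We do not close the remaining gap in this case.
- *Process flexibility.* The threshold $\kappa$ also holds for flexibility design [6] with a link budget at each plant and explicitly listed 0/1 scenarios (Corollary 1).

Section II states the problem. Section III gives the reduction and Section IV the algorithm. Section V reviews related work, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

There is a set $\mathcal N$ of SBSs, a set $\mathcal I$ of unit-size files, and a set $\mathcal T$ of periods. Period $t$ has an explicitly listed set $\mathcal R^t$ of requests. Request $j$ asks for file $i(j)$ and is in range of the SBSs in $\mathcal N_j\subseteq\mathcal N$.

SBS $n$ stores at most $S_n$ files, which are the same in all periods. It serves at most $B_n^t$ requests in period $t$. All capacities are nonnegative integers.

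*Definition 1:* An instance is *repeat-free* if, for every $n$ and $t$, either $B_n^t\le1$ or the requests of period $t$ in range of $n$ ask for distinct files.

For example, if a period is one transmission slot of a single-channel SBS, then every demand pattern gives a repeat-free instance.

### B. Motivating Example

Consider one SBS with storage $k\ge2$ and bandwidth one, over $2k$ periods. In two periods, each of the files $1,\dots,k$ is requested once. The files $k+1,\dots,2k$ are requested once each, in $k$ separate periods. The remaining periods are empty.

If the periods are merged into one JRC-UR instance with bandwidth $2k$, the unique optimum stores files $1,\dots,k$. In operation, this placement serves two requests. Storing the other files serves $k$. Planning for aggregate demand can thus lose an unbounded factor.

### C. Problem Formulation

Let $x_{ni}$ indicate that SBS $n$ stores file $i$. Let $y_{nj}$ indicate that it serves request $j$, with $y_{nj}=0$ for $n\notin\mathcal N_j$. The *multi-period* problem JRC-MP maximizes $\sum_{n,j}y_{nj}$ over 0/1 variables subject to

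$$\sum_i x_{ni}\le S_n,\qquad \sum_n y_{nj}\le1,\qquad \sum_{j\in\mathcal R^t}y_{nj}\le B_n^t, \tag{2}$$

$$y_{nj}\le x_{n,i(j)},\qquad \sum_{j\in\mathcal R^t:\,i(j)=i}y_{nj}\le B_n^t\,x_{ni}. \tag{3}$$

The last constraint is redundant for 0/1 variables, but it strengthens the relaxation in which the variables lie in $[0,1]$. We write $\mathrm{LP}$ for the optimum of this relaxation.

Given a placement, an optimal routing is a maximum flow in each period. With one period, JRC-MP is JRC-UR with its objective expressed as the number of requests served locally.

## III. Reduction from a Coverage Problem

*Theorem 1:* For every $\epsilon>0$, it is NP-hard to distinguish JRC-MP instances in which the SBSs can serve all requests from instances in which they can serve at most a fraction $\kappa+\epsilon$. This holds with equal cache sizes in each of the following cases.

(a) Every request is in range of every SBS, $B_n^t\in\{0,1\}$, and no file is requested twice in one period.

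(b) The sets $\mathcal N_j$ are arbitrary and all bandwidths equal $B$, for any fixed integer $B\ge1$.

We start from a form of Feige's theorem on maximum coverage [7]. The proof is his partition-system argument. We include it because we need bounded degrees and all budgets at once.

*Lemma 1:* For every $\epsilon>0$ there are constants $D,\Delta$ for which the following problem is NP-hard. The input is a set $U$ of *labels* and a multiset $\mathcal E$ of $Dm$ subsets of $U$, called *tests*. Each test has at most $\Delta$ labels, and each label lies in exactly $D$ tests. The task is to distinguish two cases.

- *Yes:* some $X^*\subseteq U$ of size $m$ meets every test exactly once.
- *No:* for every $s\in[0,1]^U$,

$$\frac1{|\mathcal E|}\sum_{E\in\mathcal E}\Big[1-\prod_{\ell\in E}(1-s_\ell)-\gamma\sum_{\ell\in E}s_\ell\Big]\le\alpha+\epsilon. \tag{4}$$

*Proof:* We use label cover in the following form [7], [8]. An instance is a biregular bipartite graph on $(V,W)$ with a map $\pi_{vw}:\Sigma_V\to\Sigma_W$ on each edge. A labeling satisfies $vw$ if $\pi_{vw}$ maps the symbol of $v$ to that of $w$. For all $k\ge2$ and $\eta>0$, it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\eta$ of the edges can be satisfied. The alphabets and degrees depend only on $k$ and $\eta$, and the degree in $W$ is at least $k$.

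Let $U=V\times\Sigma_V$ and $m=|V|$. For each $w\in W$, each sequence $v_1,\dots,v_k$ of distinct neighbors of $w$, and each $h:\Sigma_W\to\{1,\dots,k\}$, create the test

$$\{(v_j,\sigma):\ 1\le j\le k,\ h(\pi_{v_jw}(\sigma))=j\}.$$

Each label lies in a fraction $1/m$ of the tests. A satisfying labeling meets each test exactly once.

Now suppose that at most a fraction $\eta$ of the edges can be satisfied. The left side of (4) is multilinear, so we may assume that $s$ is the indicator of a set $X$. Put $\beta=|X|/m$, which is the mean of $|E\cap X|$. The case $\beta\ge2$ is trivial. For $\beta<2$, we use the tangent bound $1-e^{-\beta}\le\alpha+\gamma\beta$. It then suffices to show that $X$ misses a fraction at least $e^{-\beta}-\epsilon$ of the tests.

Let $X_v=\{\sigma:(v,\sigma)\in X\}$ and $L=8k/\epsilon$. For a random test, $\sum_j|X_{v_j}|$ has mean $k\beta$, so it exceeds $L$ with probability at most $\epsilon/4$.

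Let $P$ be the probability that $X_{v_1}$ and $X_{v_2}$ both have size at most $L$ and have intersecting projections to $w$. Give each $v$ a random symbol of $X_v$, or any symbol if $X_v$ is empty. Give each $w$ the projected symbol of a random neighbor. This satisfies an expected fraction at least $P/(2L^2)$ of the edges, so $P\le2L^2\eta$.

Choose $\eta$ with $k^2L^2\eta\le\epsilon/4$. Then the $k$ projections are pairwise disjoint, except with probability $\epsilon/2$. When they are disjoint, a random $h$ gives a test that misses $X$ with probability at least $(1-1/k)^{\sum_j|X_{v_j}|}$. By Jensen's inequality, the missed fraction is at least $(1-1/k)^{k\beta}-\epsilon/2$. This suffices for large $k$. ■

### A. The Reduction

Take an instance of Lemma 1 and identify $U$ with $\mathbb Z_M$. Greedily choose a coloring $\chi:U\to\{1,\dots,C\}$, with $C=D\Delta$, that gives distinct colors to the labels of each test. The construction uses constants $\rho\ge2$ and $K'$, and a polynomially large prime $q$. They are fixed in the next subsection.

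*1) The network.* The SBSs are the pairs $(n,f)$ and the files are the pairs $(i,g)$, where $n,i\in\mathbb Z_M$ and $f,g\in\mathbb Z_q^C$. Each cache has size $S=mq^{C-1}$. Every request is in range of every SBS.

*2) An auxiliary graph.* The graph $J$ has a *cell* $(n,i)$ for all $n,i\in\mathbb Z_M$, and this cell has label $n+i$. It also has *left nodes* $(n,E)$ and *right nodes* $(i,E)$, for $E\in\mathcal E$. Cell $(n,i)$ is adjacent to $(n,E)$ and $(i,E)$ for each of the $D$ tests $E$ that contain $n+i$.

We pass to a covering graph $\hat J$ of girth greater than $2\rho+1$. Let $d=\max(\Delta,2D)$. Fix a $d$-regular bipartite graph $\Gamma$ of girth greater than $2\rho+1$ [9], and properly color the edges of $J$ and of $\Gamma$ with $d$ colors. Join two vertices of $V(J)\times V(\Gamma)$ when both coordinates are joined by edges of the same color. The resulting graph $\hat J$ covers $J$. Its cycles project to closed non-backtracking walks in $\Gamma$, so it has the required girth.

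The vertices of $\hat J$ above cells are called *junctions*. Each has $D$ left and $D$ right neighbors. There are $\Lambda=MDm|V(\Gamma)|$ left nodes in $\hat J$, and equally many right nodes.

*3) A random period.* Make the following choices independently and uniformly.

- Each junction chooses a bijection between its left and right neighbors. The $D$ resulting pairs are *wires*, and they inherit the label of the junction.
- Each left node $u$ chooses a *name* $f_u\in\mathbb Z_q^C$.
- Each right node $v$ chooses a vector in $\mathbb Z_q^C$. For each wire $uv$, with label $\ell$, coordinate $\chi(\ell)$ of this vector is overwritten by the same coordinate of $f_u$. The result is the name $g_v$.

Each left node $u$ above $(n,E)$ gives bandwidth one to SBS $(n,f_u)$. All other SBSs have bandwidth zero. Each right node $v$ above $(i,E)$ issues one request for file $(i,g_v)$.

Given the bijections, all coordinates of all names are independent and uniform, except that the two ends of each wire share one coordinate. Hence, given the bijections:

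(P1) The names of two nodes not joined by a wire are independent and uniform.

(P2) Given the name of a node, the names at the other ends of its wires are independent. Each is uniform subject to agreeing in the shared coordinate.

*4) The list of periods.* Replace the independent bijections and coordinates by $K'$-wise independent ones. For constant $K'$, such a sample space can be constructed in polynomial time [10]. For the bijections, take a product of such spaces over the prime factors of $D!$. Create one period for each sample point at which the left names are distinct and the right names are distinct.

The resulting instance is of the form (a).

### B. The Reduction Proof

*Lemma 2:* In the Yes case, all requests can be served.

*Proof:* Let SBS $(n,f)$ store file $(i,g)$ when $n+i\in X^*$ and $f,g$ agree in coordinate $\chi(n+i)$. This uses exactly $S$ slots. Every node has exactly one wire with label in $X^*$. These wires match all requests to distinct available SBSs that store the requested files. ■

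For the No case, we replace the matching number by a smooth and local quantity. Let $H$ be a graph of maximum degree at most $\Delta$ with edge weights $w_e\in[0,z]$, where $z>1$. Define

$$Z(H)=\sum_{\text{matchings }\mathcal M}\ \prod_{e\in\mathcal M}w_e,\qquad p_H(u)=\frac{Z(H-u)}{Z(H)}.$$

Adding an edge $uv$ of weight $w$ multiplies $Z$ by $1+w\,p_H(u)\,p_{H-u}(v)$. Adding a pendant edge of weight $w$ at $u$ multiplies it by $1+w\,p_H(u)$. The next lemma is the correlation decay property of [11].

*Lemma 3:* For every $\eta>0$ there is $r=r(\Delta,z,\eta)$ with the following property. If two such graphs have the same weighted ball of radius $r$ around $u$, then their values of $\log p(u)$ differ by at most $\eta$.

*Proof:* We have $p_H(u)=1/(1+\sum_v w_{uv}\,p_{H-u}(v))$. Thus $\log p_H(u)\in[-\log(1+\Delta z),0]$. As a function of the numbers $\log p_{H-u}(v)\le0$, it has a gradient of $\ell_1$-norm at most $\Delta z/(1+\Delta z)$. By induction on $r$, the difference is at most $(\Delta z/(1+\Delta z))^r\log(1+\Delta z)$. ■

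Choose $z$ so large that

$$(\kappa+2\epsilon)\log(1+z)+2\log\Delta+7\le(\kappa+3\epsilon)\log z. \tag{5}$$

Set $\eta=1/\Delta$, take $r$ from Lemma 3, and let $\rho=2r+5$.

Fix any placement. For a wire $\omega=uv$, let $\xi_\omega$ indicate that the SBS of $u$ stores the file of $v$. Let $H_0$ be the graph of wires, with weights $z\xi_\omega$.

*Lemma 4:* In the No case, with fully independent choices,

$$\mathbb E\log Z(H_0)\le\Lambda\big[(\kappa+2\epsilon)\log(1+z)+2\log\Delta+5\big].$$

*Proof:* We cut the wires gradually until only stars remain, and then apply (4) to the stars.

*Step 1: The interpolation.* Give each junction $c$ an independent uniform time $\tau_c\in\{1,\dots,K\}$, where $K$ is a large constant. To *cut* a wire $\omega=uv$, replace it by two pendant edges:

- one at $u$, of weight $z\xi_\omega b'_\omega$;
- one at $v$, of weight $z\xi_\omega\zeta_\omega$.

Here $\zeta_\omega$ is an independent Bernoulli$(\gamma)$ variable, and $b'_\omega\in[0,1]$ is defined below. Cutting does not change any name. Let $H_k$ be obtained from $H_0$ by cutting the wires of all junctions with $\tau_c\le k$.

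Suppose that $H_{k-1}$ has been defined. Fix a junction $c$ and delete its edges from $H_{k-1}$. For each left neighbor $u$ of $c$, let $a_u$ be the value $p(u)$ computed inside the radius-$r$ ball around $u$ in the remaining graph. Define $b_v$ in the same way for each right neighbor $v$.

Let $\mu_{c,k}(\cdot\mid g)$ be the law of $b_v$ given $g_v=g$, where $v$ is a uniformly random right neighbor of $c$. If $\tau_c=k$, then for each wire $\omega=uv$ of $c$ we draw $b'_\omega$ from $\mu_{c,k}(\cdot\mid g_v)$, using fresh randomness.

The values $a_u$ and $b_v$ do not depend on $\tau_c$. They depend only on choices made within distance $\rho$ of $c$ in $\hat J$. This neighborhood is a tree, and its isomorphism type over $J$ is determined by the cell below $c$. By induction on $k$, the law $\mu_{c,k}$ therefore depends on $c$ only through its cell.

*Step 2: An identity in law.* Condition on $\tau_c=k$. Fix a left neighbor $u$ of $c$, and let $\omega=uv$ be its random wire at $c$. We claim that

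$$(\xi_\omega,a_u,b_v)\ \text{ and }\ (\xi_\omega,a_u,b'_\omega)\ \text{ have the same law.} \tag{6}$$

The pair $(f_u,a_u)$ is determined by the choices in the branch of the tree that contains $u$. It is independent of $v$, which is uniform among the right neighbors. For each value of $v$, the pair $(g_v,b_v)$ is determined by the coordinate copied from $f_u$ and by independent choices in the branch of $v$.

By (P2), the law of $g_v$ given the copied coordinate is the same for every $v$. Hence, given $(f_u,a_u,g_v)$, the node $v$ is still uniform and $b_v$ has law $\mu_{c,k}(\cdot\mid g_v)$. Since $\xi_\omega$ is a function of $(f_u,g_v)$, claim (6) follows.

*Step 3: The effect of cutting.* Pass from $H_{k-1}$ to $H_k$ one junction at a time. Suppose that $\tau_c=k$ and that no other junction within distance $\rho$ has time $k$. In $\hat J-c$, the neighbors of $c$ are at distance at least $2\rho$ from each other. We may therefore apply Lemma 3 separately to each of the $D$ wires and $2D$ pendant edges of $c$. Up to an error of $4D\eta$, cutting at $c$ changes $\log Z$ by

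$$\sum_{\omega=uv\text{ at }c}\Big[\log(1+z\xi_\omega a_ub'_\omega)+\log(1+z\xi_\omega\zeta_\omega b_v)-\log(1+z\xi_\omega a_ub_v)\Big]. \tag{7}$$

Both the true change and (7) always have absolute value at most $2D\log(1+z)$. The probability that a nearby junction has time $k$ is $O(1/K)$. For large $K$, the expected error is thus at most $5D\eta$.

Put $Y_\omega=\xi_\omega\log(1+zb'_\omega)$. By (6), the first and third terms of (7) cancel in expectation, and the second has the same expectation as $\gamma Y_\omega$. There are at most $\Delta\Lambda$ wires. Summing over junctions and times gives

$$\mathbb E\log Z(H_0)\le\mathbb E\log Z(H_K)-\gamma\,\mathbb E\sum_\omega Y_\omega+5\Lambda. \tag{8}$$

*Step 4: The left stars.* The graph $H_K$ is a disjoint union of stars. The star of a left node $u$ contributes at most $\log\Delta+\max_{\omega\ni u}Y_\omega$ to $\log Z(H_K)$, where an empty maximum is zero.

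Let $u$ lie above $(n,E)$, and condition on $f_u=f$. By (P2) and Step 1, the variables $Y_\omega$ at $u$ are independent. The law of the one with label $\ell$ depends only on $(n,f,\ell)$, and not on $E$.

Fix $n$, $f$ and a threshold $\theta\ge0$. Apply (4) with $s_\ell$ equal to the probability that this variable exceeds $\theta$. Then integrate over $\theta\in[0,\log(1+z)]$ and average over $n$ and $f$. We obtain

$$\sum_u\mathbb E\Big[\max_{\omega\ni u}Y_\omega-\gamma\sum_{\omega\ni u}Y_\omega\Big]\le\Lambda(\alpha+\epsilon)\log(1+z). \tag{9}$$

*Step 5: The right stars.* The star of a right node $v$ contributes at most $\log\Delta+\log(1+z)\max_{\omega\ni v}\xi_\omega\zeta_\omega$. Let $v$ lie above $(i,E)$, and condition on $g_v=g$. The variables $\xi_\omega\zeta_\omega$ at $v$ are independent, and their means depend only on $i$, $g$ and the label. Hence (4) gives

$$\sum_v\mathbb E\max_{\omega\ni v}\xi_\omega\zeta_\omega\le\Lambda(\alpha+\epsilon)+\gamma^2\,\mathbb E\sum_\omega\xi_\omega. \tag{10}$$

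There are $\Lambda/(Mm)$ wires above each cell. The names at the ends of a wire are uniform over $q^{2C-1}$ pairs. The placement contains at most $Mq^CS=Mm\,q^{2C-1}$ SBS–file pairs in total. Therefore $\mathbb E\sum_\omega\xi_\omega\le\Lambda$.

Substituting (9) and (10) into (8), and using $2\alpha+\gamma^2=\kappa$, proves the lemma. ■

*Lemma 5:* In the No case, for suitable $K'$ and $q$, every placement serves at most a fraction $\kappa+4\epsilon$ of the requests.

*Proof:* Deleting the left nodes one at a time expresses $\log Z(H_0)$ as a sum of $\Lambda$ terms of the form $-\log p(u)$. By Lemma 3, each term is within $\eta\le1$ of a function of a bounded number of the random choices. Take $K'$ at least this large. Passing to $K'$-wise independence then changes $\mathbb E\log Z(H_0)$ by at most $2\Lambda$.

A matching of $\nu$ wires with $\xi_\omega=1$ contributes $z^\nu$ to $Z(H_0)$. By Lemma 4 and (5), the largest such matching has expected size at most $(\kappa+3\epsilon)\Lambda$.

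A routing may also use pairs $(u,v)$ that are not wires. The names of two nodes, and whether they form a wire, depend on a bounded number of choices. So (P1) remains applicable for large enough $K'$. For a given pair, the probability that it is not a wire and that the SBS of $u$ stores the file of $v$ is at most $S/q^C=m/q$. Such pairs add at most $\Lambda^2m/q$ served requests in expectation.

By (P1) again, the discarded sample points have probability at most $\Lambda^2/q$. The served fraction is therefore at most

$$\frac{\kappa+3\epsilon+\Lambda m/q}{1-\Lambda^2/q}.$$

This is at most $\kappa+4\epsilon$ for a polynomially large prime $q$. ■

*Proof of Theorem 1:* Lemmas 1, 2 and 5 give case (a), after rescaling $\epsilon$.

For case (b), start from the same instance. Restrict the range of each request to the SBSs that have bandwidth one in its period. Then give every SBS bandwidth $B$ and replace each request by $B$ copies. For every placement, this multiplies both the number of requests and each maximum flow by $B$. ■

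## IV. Approximation Algorithms

We first bound the matching number of a random graph. We then give the algorithm and analyze it for repeat-free instances and for arbitrary ones.

### A. A Bound for Random Matchings

Write $\nu(H)$ for the matching number of a bipartite graph $H$. A vertex $v$ is *free* in $H$ if $\nu(H-v)=\nu(H)$.

The subsets of one side that can be covered by a matching form a transversal matroid. The free vertices of that side are the non-loops of its dual, so they split into the parallel *classes* of the dual. Deleting $v$ from $H$ contracts it in the dual. This gives the following fact.

(F) Deleting a non-free vertex leaves the free vertices on its side unchanged. Deleting a free vertex removes exactly its class from them.

For a vertex $u$ of a bipartite graph $G$, consider the classes of $G-u$ on the side opposite to $u$. Let $k_u$ be the number of these classes that contain a neighbor of $u$.

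*Lemma 6:* The following statements hold.

1. The vertex $u$ is free in $G$ if and only if $k_u=0$.
2. The free vertices opposite to $u$ are the same in $G$ as in $G-u$, unless $k_u=1$. In that case, exactly the class adjacent to $u$ stops being free.
3. $2\nu(G)\ge|\{u:k_u\ge1\}|+|\{u:k_u\ge2\}|$, where $u$ ranges over both sides.

*Proof:* Adding $u$ raises the matching number exactly when $u$ has a free neighbor. This proves item 1. Applying the same observation to $G-u-v$, and using (F), proves item 2.

Now fix a maximum matching and a side $W$. Every non-free vertex of $W$ is matched. Every $u\notin W$ with $k_u\ge2$ is also matched. Its partner is free in $G-u$, and hence free in $G$ by item 2. So $\nu(G)\ge|\{v\in W:k_v\ge1\}|+|\{u\notin W:k_u\ge2\}|$. Adding this inequality for the two sides proves item 3. ■

Nuti and Vondrák [12] obtained the constant $\kappa$ for fractional matchings with vanishing entries, and $0.509$ for all bipartite ones. We need $\kappa$ without a smallness assumption, so we prove it here. The idea of charging part of a vertex cover to edges that may be absent appears in Guruganesh and Lee [13].

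*Lemma 7:* Let $y\ge0$ be a weighting of a bipartite graph with $d_u:=\sum_vy_{uv}\le1$ at every vertex. Let $G$ contain each edge $e$ independently with probability $1-e^{-y_e}$. Then $\mathbb E\,\nu(G)\ge\kappa\sum_ey_e$.

*Proof:* For a vertex $u$, let $\beta_{u,1},\beta_{u,2},\dots$ be the sums of $y_{uv}$ over the classes of $G-u$ opposite to $u$. Let $\beta_u\le d_u$ be their total. When $u$ is fixed we write $\beta_k$, $\beta$ and $d$.

*Step 1: A local bound.* Given $G-u$, the vertex $u$ meets no class with probability $e^{-\beta}$. It meets class $k$ alone with probability $e^{-\beta}(e^{\beta_k}-1)$.

Let $N_u$ indicate that $u$ is not free in $G$. Item 3 of Lemma 6 can be rearranged as

$$2\nu(G)\ge\sum_u\Big[\mathbf 1_{k_u\ge2}+(1-\gamma d_u)N_u+\gamma\sum_vy_{uv}N_v\Big].$$

By items 1 and 2, the conditional expectation of the bracket given $G-u$ is

$$2-2e^{-\beta}+\gamma de^{-\beta}-\gamma\beta-e^{-\beta}\sum_k(1-\gamma\beta_k)(e^{\beta_k}-1). \tag{11}$$

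Put $\delta=\gamma-\frac12>0.067$ and

$$\sigma_u=\delta e^{-\beta}\sum_k\beta_k(e^{\beta_k}-1)=\sum_k\beta_k\int_{\beta-\beta_k}^{\beta}\delta e^{-s}\,ds.$$

For $b\ge0$ we have $(1-b/2)(e^b-1)\le b$, which is equivalent to $\tanh(b/2)\le b/2$. So (11) is at least

$$\big[2-(2+\beta)e^{-\beta}-\gamma\beta\big]+\gamma de^{-\beta}+\sigma_u.$$

The expression in square brackets vanishes at $\beta=0$ and has derivative at least $2/e-\gamma>0$ on $[0,1]$. Multiplying it by $d\le1$ can therefore only decrease it. Thus

$$2\,\mathbb E\,\nu(G)\ge\sum_u\mathbb E\big[d_uh(\beta_u)+\sigma_u\big],\qquad h(s)=2-\gamma s-(2-\gamma+s)e^{-s}. \tag{12}$$

*Step 2: Two scalar inequalities.* We have $h(\gamma)=\kappa$, $h'(\gamma)=0$ and $h''(s)=(\gamma-s)e^{-s}$. Define $\psi(s)=0$ for $s\le\gamma$ and $\psi(s)=\kappa-h(s)$ for $s\ge\gamma$. This function is convex, nondecreasing and twice continuously differentiable. We claim that

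$$h(s)\ge\kappa+\psi(e^{-s})-\psi(s)\qquad(0\le s\le1). \tag{13}$$

For $s\ge\gamma$ this is an equality. For $s<\gamma$, integrating $h''$ twice gives $h(s)-\kappa\ge\gamma(\gamma-s)^3/6$ and $\psi(e^{-s})\le\gamma(e^{-s}-\gamma)^3/6$. Since $e^{-s}-\gamma\le\gamma-s$, inequality (13) follows.

Next let $\Theta(s)=\psi(e^{-s})-\psi(s)-(1-s)\psi'(s)$. We claim that

$$-\Theta'(s)=e^{-s}\psi'(e^{-s})+(1-s)\psi''(s)\le\delta e^{-s}\qquad(0\le s\le1). \tag{14}$$

For $s<\gamma$ only the first term is nonzero, and $\psi'(e^{-s})\le\psi'(1)=\gamma-(2-\gamma)/e<0.041$. For $s\ge\gamma$ only the second term is nonzero, and $(1-s)(s-\gamma)\le(1-\gamma)^2/4<0.047$.

*Step 3: Removing two vertices.* For $u,v$ on opposite sides, let $\beta_u^v$ be the sum of $y_{uw}$ over the vertices $w$ that are free in $G-u-v$. Let $I_{uv}$ indicate that $v$ is free in $G-u$. By Lemma 6, $\mathbb E[I_{uv}\mid G-u-v]=e^{-\beta_v^u}$. Convexity of $\psi$ then gives

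$$\mathbb E\,\psi(e^{-\beta_v^u})\ge\mathbb E\big[\psi(\beta_u^v)+\psi'(\beta_u^v)(I_{uv}-\beta_u^v)\big].$$

Multiply by $y_{uv}$ and sum over ordered pairs. Exchanging $u$ and $v$ on the left side yields

$$0\le\sum_u\mathbb E\sum_vy_{uv}\big[\Theta(\beta_u^v)+(1-I_{uv})\psi'(\beta_u^v)\big]. \tag{15}$$

Fix $u$. By (F), $\beta_u^v=\beta$ if $v$ is not free in $G-u$, and $\beta_u^v=\beta-\beta_k$ if $v$ lies in class $k$. So the inner sum of (15) equals

$$d\big[\psi(e^{-\beta})-\psi(\beta)\big]-(1-d)\beta\psi'(\beta)+\sum_k\beta_k\big[\Theta(\beta-\beta_k)-\Theta(\beta)\big].$$

The subtracted term is nonnegative, and by (14) the last sum is at most $\sigma_u$. Hence

$$\sum_u\mathbb E\big[d_u\big(\psi(e^{-\beta_u})-\psi(\beta_u)\big)+\sigma_u\big]\ge0.$$

Together with (12) and (13), this gives $2\,\mathbb E\,\nu(G)\ge\kappa\sum_ud_u=2\kappa\sum_ey_e$. ■

### B. The Approximation Ratio for Repeat-Free Instances

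The algorithm has three stages. The second is randomized pipage rounding [3], [14].

1. Compute an optimal solution $(x,y)$ of the relaxation (2)–(3).
2. While some SBS $n$ has two fractional entries $x_{ni}$ and $x_{ni'}$, move mass between them until one becomes integral. Choose the direction at random so that the expected change is zero. Finally, round up the remaining fractional entry of each SBS, if there is one.
3. Route each period by a maximum flow.

Since each $S_n$ is an integer, the placement is feasible. Let $F(x)$ be the expected number of requests served when every pair $(n,i)$ is stored independently with probability $x_{ni}$, ignoring cache sizes.

*Lemma 8:* The algorithm serves at least $F(x)$ requests in expectation, where $x$ is the solution found in stage 1.

*Proof:* Fix an SBS $n$, a period $t$, and all other caches. The sets of requests that the other SBSs can serve form a transversal matroid. Let $r^*$ be the rank function of its dual. Assigning a set $A$ of requests to $n$ increases the total served by $r^*(A)$.

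Hence $n$ contributes $\min(B_n^t,r^*(T))$, where $T$ is the set of requests in its range for the files it stores. This is a monotone submodular function of its cache. It follows that $F$ is monotone, and that it is convex along each direction used in stage 2. No step of that stage decreases the expectation of $F$. ■

*Theorem 2:* On repeat-free instances, the algorithm runs in polynomial time, respects all capacities, and serves at least $\kappa\cdot\mathrm{LP}$ requests in expectation.

*Proof:* Fix a period $t$. By (3) and Definition 1,

$$\sum_{j\in\mathcal R^t:\,i(j)=i}y_{nj}\le x_{ni}\qquad\text{for all }n,i. \tag{16}$$

Split each SBS $n$ into $B_n^t$ copies, and join each copy to request $j$ with weight $y_{nj}/B_n^t$. By (2), these weights satisfy the hypothesis of Lemma 7. Draw $G$ as in that lemma.

Group the possible edges by their pair $(n,i)$. Distinct groups are independent. By (16), group $(n,i)$ contributes an edge to $G$ with probability at most $x_{ni}$. We can therefore couple $G$ with the independent placement so that $n$ stores $i$ whenever this happens.

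Every matching of $G$ is then a feasible routing. Summing Lemma 7 over the periods gives $F(x)\ge\kappa\cdot\mathrm{LP}$, and Lemma 8 completes the proof. ■

*Corollary 1:* For each of the following problems, the expected ratio $\kappa$ is achievable in randomized polynomial time, and no larger constant is achievable unless NP = RP.

1. JRC-MP on repeat-free instances.
2. JRC-MP with all bandwidths equal to one.
3. Flexibility design in which each plant may be linked to any $S$ products, with $S$ part of the input, and the goal is to maximize average sales over a listed set of scenarios with 0/1 plant capacities and 0/1 product demands.

*Proof:* The third problem is case (a) of Theorem 1, with plants as SBSs and products as files. All three problems are repeat-free, so Theorem 2 applies. Theorem 1 gives the hardness. ■

### C. The Case of Arbitrary Bandwidth

In general (16) fails, because one stored file can serve several requests in the same period. We adapt the rule of Bruggmann and Zenklusen [15], which weights an edge by the reciprocal of the larger degree of its endpoints.

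*Theorem 3:* On every JRC-MP instance, the algorithm serves at least $0.476\cdot\mathrm{LP}$ requests in expectation.

*Proof:* Give each pair $(n,i)$ an independent Poisson$(x_{ni})$ number of *tokens*. Couple the independent placement so that every pair with a token is stored. Fix a period $t$ and ignore SBSs of bandwidth zero.

For a token $\tau$ of $(n,i)$, let $s_{\tau j}=y_{nj}/x_{ni}$ if $i(j)=i$, and $s_{\tau j}=0$ otherwise. Let $s_\tau=\sum_{j\in\mathcal R^t}s_{\tau j}/B_n^t$. By (3), these numbers lie in $[0,1]$.

Give $\tau$ independent coins: a station coin with success probability $s_\tau$, and for each request $j$ a coin with success probability $s_{\tau j}$. Let $P_\tau$ count the other tokens of the same SBS whose station coin succeeds. Let $Q_{\tau j}$ count the other tokens whose coin for $j$ succeeds. Send through $\tau$ to $j$ the flow

$$s_{\tau j}\ \mathbb E\Big[\frac1{1+\max(P_\tau,Q_{\tau j})}\ \Big|\ \text{tokens}\Big].$$

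For independent 0/1 variables $c_\tau$, we have

$$\sum_\tau\mathbb E[c_\tau]\ \mathbb E\Big[\frac1{1+\sum_{\tau'\ne\tau}c_{\tau'}}\Big]=\Pr\Big[\sum_\tau c_\tau>0\Big]\le1.$$

Hence each request receives at most one unit and each SBS sends at most $B_n^t$. By flow integrality, there is a routing of at least the same value.

Seen from a given token, the other tokens have their original Poisson law. So the expected flow from $n$ to $j$ is $y_{nj}\,\mathbb E[1/(1+\max(P,Q))]$, where $P$ and $Q$ are Poisson variables with means at most one, by (2).

Moreover, $P=P'+W$ and $Q=Q'+W$ for independent $P',Q',W$, where $W$ counts the tokens that contribute to both. Given $W$, the events $P\le k$ and $Q\le k$ are independent, and both probabilities decrease in $W$. By Chebyshev's association inequality, $\Pr[\max(P,Q)\le k]\ge\Phi(k)^2$, where $\Phi$ is the Poisson$(1)$ distribution function. Therefore

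$$\mathbb E\frac1{1+\max(P,Q)}\ge\sum_{k\ge0}\frac{\Phi(k)^2}{(k+1)(k+2)}>0.476.$$

Summing over all $n$ and $j$, and applying Lemma 8, proves the theorem. ■

## V. Related Work

Caching with overlapping coverage was introduced in [2], and hard bandwidth limits were added in [1]. The guarantees of [1] concern the MBS load of a single period and depend on the catalog size and the congestion. For many periods, Theorem 1 shows that an MBS load of zero is NP-hard to distinguish from a load of 45% of all requests.

Later work studied similar constraints for edge services. He et al. [16] separated sharable from non-sharable resources, and Poularakis et al. [17] gave bi-criteria guarantees by randomized rounding. Farhadi et al. [18] treated placement and routing on different time scales, with constant-factor guarantees under additional conditions. The framework of [4] also applies to JRC-MP. However, its single-SBS subproblem then contains maximum coverage, and the resulting ratio is below $0.47$.

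In operations research, DeValve, Pekeč and Wei [19] proved constant-factor guarantees for greedy flexibility design. Epstein and Ma [20] obtained tight guarantees for placing inventory ahead of a matching stage. In their model each placed unit brings its own service capacity, whereas our stored files compete for shared bandwidth. We know of no earlier inapproximability bound below $1-1/e$ for JRC-MP or for the flexibility problem of Corollary 1.

The closest published rounding results are [12], [13] and [15]. Using [12] in place of Lemma 7 would give $0.509$ in Theorem 2. These works derive limits on rounding schemes, with the limit $\kappa$ coming from [5]. Theorem 1 shows that, for caching, the same constant limits every efficient algorithm.

The proof of Lemma 4 draws on the interpolation method for diluted spin systems [21], and on the idea of choosing the interpolating fields adaptively [22]. Bordenave, Lelarge and Salez [23] used the partition function $Z$ to compute matching numbers of locally tree-like graphs. Here these tools are applied to an adversarial placement, about which we know only its size and the coverage bound (4).

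## VI. Conclusion

When one placement must serve many periods under bandwidth limits, the ratio $1-1/e$ is no longer attainable. For repeat-free instances, which include all unit-bandwidth networks, the exact threshold is $\kappa=0.5440\ldots$, and rounding the natural relaxation attains it. When an SBS may deliver the same file several times in one period, we have shown only that the threshold lies between $0.476$ and $\kappa$. Whether it equals $\kappa$ in that case remains open.
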